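\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bbT}{\mathbb{T}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Log}{\operatorname{Log}}

\makeatletter
\renewcommand{\paragraph}{\@startsection{paragraph}{4}{\z@}{1ex}{-1em}{\normalfont\normalsize\itshape}}
\makeatother

\begin{document}

\title{Hawkes networks with arbitrary event time uncertainty}
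\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In many event data sets, the time of each event is only known to lie in a window, and nothing is known about how the window was produced. We determine how well the influence network of a Hawkes process can be recovered from such data. Each event over a horizon $T$ is reported with a window of length at most $\delta$. The windows may overlap and may depend on the trajectory in any way, and the shapes of the influence kernels are unknown. We prove that the baseline intensities and the influence matrix can be estimated consistently if and only if $\delta=o(\log T)$. The minimax error has order $\delta/\log T$ for generic networks, even when the kernel shapes are known, and order $(\delta/\log T)^{1/3}$ over all networks. In contrast, the mean rates and the long-run covariance can be estimated at a polynomial rate. One estimator attains both minimax rates without knowing $\delta$. The lower bounds rest on a coupling theorem: two networks joined by a path of length $\eta$, along which the mean and the long-run covariance are constant, can be realized so that their events are paired with displacement $O(\eta\log T)$.
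\end{abstract}

\section{Introduction}

Hawkes processes \cite{hawkes} are a standard tool for inferring which nodes of a network trigger events at which other nodes. The inference relies on timing, since a cause has to precede its effect. Yet timing is often the least reliable part of a record. A burglary is dated between the departure and the return of the victim, and the onset of a disease between two tests. Such windows overlap, and they are not independent of the process: tests are ordered because symptoms have appeared, and reports are filed late when there are many to file.

Cheng, Gong and Xie \cite{cgx} proposed to learn influence networks from such windows without placing a prior on the event times. They assume that the windows are disjoint, and they specify the intensity given past windows by averaging the kernel over each window. For one node and windows of one grid cell, they prove a recovery guarantee when the data follow the resulting Bernoulli model. The averaging is itself an assumption on how events are related to their windows. This leaves open the question behind their proposal: \emph{if the events come from a Hawkes process, and all we know is that each one lies in its window, can the network be recovered, and how accurately?}

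In this paper, we answer the question for stationary linear Hawkes processes. Windows of length $\delta$ affect the count over a long interval only near its ends, so the mean rates and the long-run covariance survive. These determine the influence matrix only up to a rotation. The remaining information lies in fluctuations of third and higher order. We show that imitating the higher-order fluctuations of a rotated network costs a displacement proportional to the angle on each of the roughly $\log T$ dyadic time scales. The accuracy is therefore governed by the ratio $\delta/\log T$.

The contributions are as follows.
\begin{itemize}
\item Minimax rates: The network can be estimated consistently exactly when $\delta=o(\log T)$. The minimax error is of order $\delta/\log T$ when no two nodes have proportional inputs, and of order $(\delta/\log T)^{1/3}$ over all networks (Theorem \ref{thm:main}). Upper and lower bounds match up to constants.

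\item Estimation: One estimator attains both rates, knowing neither $\delta$ nor the kernel shapes (Theorem \ref{thm:upper}). The windows may be much longer than the memory of the process.

\item Coupling: We pair the events of two Hawkes networks with a maximal displacement proportional to $\log T$ \emph{and} to the length of a path between them (Theorem \ref{thm:coupling}). For paths of length $1/\log T$, the displacement stays bounded over the whole horizon.

\item Correlation versus direction: The long-run covariance can be learned on a horizon polynomial in $\delta$ (Proposition \ref{prop:cov}). Deciding the direction of a single edge can require a horizon exponential in $\delta$ (Remark \ref{rk:edge}).
\end{itemize}

\paragraph{Notations.}
Vectors are rows, $\mathbf e_v$ is a unit vector, and $\|\cdot\|$ is the Euclidean norm. For a vector $n$ of non-negative integers, $|n|=\sum_v n_v$ and $z^n=\prod_v z_v^{n_v}$. We write $a\wedge b$ and $a\vee b$ for the minimum and the maximum, $a_+=a\vee0$, and $\nu(a)=\int a\,d\nu$. The positive constants $c,C$ may change from line to line. They depend on the model class, but never on $T$, $\delta$ or the windows.

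\subsection{Related works}

\paragraph{Hawkes processes with imprecise times.}
With exact times, the maximum likelihood estimator of a regular parametric model converges at rate $T^{-1/2}$ \cite{ogata78}. Uncertain times have been treated through priors \cite{ogata99}, through the model of \cite{cgx}, and as counts on a fixed grid \cite{kirchner,cheysson,chen}. In each case the law of the observations is specified. The closest work on networks is by Trouleau et al.\ \cite{trouleau}. They show that integrated cumulants are unchanged by independent random translations of the events, so the estimator of Achab et al.\ \cite{achab}, which fits cumulants up to order three, remains applicable. That the first two orders leave an orthogonal matrix undetermined was observed in \cite{achab}. Our lower bounds show that no method keeps a polynomial rate once the timing errors are unrestricted.

\paragraph{Inference without assumptions on the errors.}
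Assuming nothing about the position of a value in its interval is the viewpoint of partial identification \cite{manski}, and is related to robustness under Wasserstein perturbations \cite{zhu}. With independent samples, a fixed amount of perturbation typically leaves a fixed error. Here the error vanishes, though slowly. Donoho et al.\ \cite{donoho} used the fact that bounded delays cannot hide correlation on long time scales, which is the idea behind Proposition \ref{prop:cov}.

\paragraph{Strong approximation and the geyser problem.}
B\'artfai \cite{bartfai} and Erd\H{o}s and R\'enyi \cite{er} showed that a step law with exponential moments is determined by one path of the random walk, observed with errors $o(\log n)$. Our estimator takes from them the use of large deviations in blocks of logarithmic length. The function $J_\theta$ in its analysis is the multivariate form of the rate function in \cite{bordenave}. In the other direction, Koml\'os, Major and Tusn\'ady \cite{kmt} couple a random walk to a Brownian motion within $O(\log n)$; see \cite{chatterjee} for a proof by Stein's method. Coupling two processes through a common Brownian motion says nothing about windows of fixed length, because the error does not shrink as the two laws approach each other. We keep the dyadic scales of \cite{kmt}, but bound the derivative of a transport distance by writing the score as a divergence, in the spirit of \cite{bb}.

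\section{Background}\label{sec:background}

\subsection{Hawkes process on networks}

Let $\calV=\{1,\dots,V\}$ be the set of nodes. We consider the stationary process of events $(t_i,u_i)\in\R\times\calV$ with conditional intensity
\[
\lambda(t,v)=\mu_v+\sum_{i:\,t_i<t}A_{u_iv}\,f_{u_iv}(t-t_i).
\]
Each \emph{shape} $f_{uv}$ is a probability density on $(0,\infty)$. The \emph{influence matrix} $A$ is the weighted Granger causal network: $A_{uv}$ is the mean number of events at $v$ directly triggered by one event at $u$. The parameter is $\theta=(\mu,A)$, in the set
\[
\Theta=\{(\mu,A):\ \mu_v>0,\ A_{uv}\ge0,\ \text{the spectral radius of $A$ is less than }1\}.
\]

\begin{assumption}[Model class]
(A1) $\theta$ lies in a compact set $\Theta_0\subset\Theta$. The shapes $f=(f_{uv})$ lie in the class $\calF_\tau$ defined by $\int e^{s/\tau}f_{uv}(s)\,ds\le e$ for all $u,v$.
\end{assumption}

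For a suitable $\tau$, this covers exponential kernels and all kernels with finite memory. Let $N(I)$ be the vector of event counts in $I$. The mean rate and the long-run covariance $\lim_{T\to\infty}T^{-1}\mathrm{Cov}\,N(0,T]$ are \cite{hawkes,bacry}
\begin{equation}\label{eq:LS}
\Lambda=\mu(\Id-A)^{-1},\qquad \Sigma=(\Id-A)^{-\top}\diag(\Lambda)\,(\Id-A)^{-1}.
\end{equation}

\subsection{Cluster representation}

By \cite{ho}, the process is a superposition of clusters. Roots arrive at node $v$ at rate $\mu_v$, and each event at $(t,u)$ has children at node $v$ according to a Poisson process with intensity $A_{uv}f_{uv}(\cdot-t)$. A \emph{cluster} $\xi$ consists of a root at time $0$, its descendants, and their genealogy. We write $t+\xi$ for its events shifted by $t$. Then
\begin{equation}\label{eq:cluster}
N=\sum_{(t,\xi)\in\Pi}(t+\xi),
\end{equation}
where $\Pi$ is a Poisson process with intensity $dt\,\nu(d\xi)$, and $\nu$ is the sum over $v$ of $\mu_v$ times the law of a cluster rooted at $v$.

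Let $n(\xi)$ be the count vector of $\xi$, let $|\xi|=|n(\xi)|$, and let $R(\xi)$ be the time of its last event. Put $w(\xi)=|\xi|+R(\xi)$. By Campbell's formula, $\nu(n)=\Lambda$ and $\nu(n^\top n)=\Sigma$.

\begin{lemma}\label{lem:exp}
Under (A1), there are constants $0<\gamma\le1/\tau$ and $K<\infty$ such that $\nu(e^{\gamma w})\le K$.
\end{lemma}

For $z\in[0,1]^V$, define the \emph{cluster generating function}
\begin{equation}\label{eq:psi}
\psi_\theta(z)=\nu(z^{n}-1)=\sum_v\mu_v(g_v-1),\qquad g_u=z_u\exp\Big\{\sum_vA_{uv}(g_v-1)\Big\}.
\end{equation}
The fixed point $g\in[0,1]^V$ is unique, because two solutions satisfy $|g_u-g_u'|\le\sum_vA_{uv}|g_v-g_v'|$. In particular, $\psi_\theta$ does not depend on $f$.

\subsection{Tools for Poisson processes}

Let $\Pi$ be a Poisson process with a diffuse $\sigma$-finite intensity $\mathsf m$, and let $D_yH(\Pi)=H(\Pi\cup y)-H(\Pi)$. We use the Mecke formula, the Poincar\'e inequality and the Fock space isometry \cite[(2.11), (1.8), Theorem 1.1]{lp}. For integrable $h$ and square integrable $H$, they read
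\begin{gather}
\int\E\,h(y,\Pi)\,\mathsf m(dy)=\E\sum_{y\in\Pi}h(y,\Pi\setminus y),\label{eq:mecke}\\
\Var H\le\int\E(D_yH)^2\,\mathsf m(dy),\qquad
\Var H=\sum_{k\ge1}\frac1{k!}\big\|\E D_{y_1}\cdots D_{y_k}H\big\|^2_{L^2(\mathsf m^k)}.\label{eq:fock}
\end{gather}

\section{Events with arbitrary time uncertainty}\label{sec:model}

\subsection{Observation model}

\begin{assumption}[Bounded windows]
(A2) Each event $(t_i,u_i)$ has a window $\Delta_i=[\Delta_i^l,\Delta_i^r]$ that contains $t_i$ and has length at most $\delta$. We observe the unordered collection of pairs $(\Delta_i,u_i)$ with $0<\Delta_i^r\le T$.
\end{assumption}

Nothing else is assumed. Let $\mathcal P(\theta,f,\delta)$ be the set of all joint laws of events and windows under which the events form the Hawkes process $(\theta,f)$ and (A2) holds. For a non-empty class $\calF\subset\calF_\tau$, the minimax risk is
\[
\calR_T(\delta;\Theta_0,\calF)=\inf_{\hat\theta}\ \sup_{\theta\in\Theta_0,\ f\in\calF}\ \sup_{P\in\mathcal P(\theta,f,\delta)}\E_P\|\hat\theta-\theta\|.
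\]
If $\calF$ has one element, the shapes are known and the Hawkes model is parametric.

\subsection{Minimax rates}

We call two nodes $v\ne v'$ \emph{twins} if their input vectors $(\mu_v,A_{1v},\dots,A_{Vv})$ and $(\mu_{v'},A_{1v'},\dots,A_{Vv'})$ are proportional. Parameters with twins form a closed subset of $\Theta$ of Lebesgue measure zero. For $0<b<B$ and $0<\rho<1$, let
\[
\Theta(b,B,\rho)=\Big\{\theta\in\Theta:\ b\le\mu_u\le B\ \text{and}\ \sum_vA_{uv}\le\rho\ \text{for all }u\Big\}.
\]

\begin{theorem}[Minimax rates]\label{thm:main}
Let $V\ge2$, let $\Theta_0\subset\Theta$ be compact with non-empty interior in $\R^{V+V^2}$, and let $\calF\subset\calF_\tau$ be non-empty. Put
\[
r=1\wedge\frac{\delta}{\log T}.
\]
There are $c,C,\kappa,T_0>0$ such that the following hold for all $T\ge T_0$ and $\delta\ge T^{-\kappa}$.
\begin{itemize}
\item[(i)] $c\,r\le\calR_T(\delta;\Theta_0,\calF)\le C\,r^{1/3}$.
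\item[(ii)] If no parameter in $\Theta_0$ has twins, then $c\,r\le\calR_T(\delta;\Theta_0,\calF)\le C\,r$.
\item[(iii)] If $\Theta_0=\Theta(b,B,\rho)$, then $c\,r^{1/3}\le\calR_T(\delta;\Theta_0,\calF_\tau)\le C\,r^{1/3}$.
\end{itemize}
In particular, $\calR_T(\delta_T;\Theta_0,\calF)\to0$ if and only if $\delta_T=o(\log T)$.
\end{theorem}

The upper bounds are Theorem \ref{thm:upper} and the lower bounds are Theorem \ref{thm:lower}. The last assertion also uses that the risk is non-decreasing in $\delta$.

\section{Estimation of the influence network}\label{sec:estimation}

We estimate $\psi_\theta$ from the windows and then invert the map $\theta\mapsto\psi_\theta$. The proofs are in Appendix \ref{app:estimation}.

\subsection{The estimator}

Let $\tilde N$ be the counting measure of the points $(\Delta_i^r,u_i)$. Put
\[
\kappa_0=\frac1{4V+4},\qquad \bar\Lambda=\max_{\Theta_0}\sum_v\Lambda_v,\qquad L=\frac{\kappa_0\log T}{3\bar\Lambda},\qquad \Log x=\log(x\vee T^{-\kappa_0}).
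\]
For $z\in[0,1]^V$, define
\[
\hat G_l(z)=\frac2T\int_0^{T/2}z^{\tilde N(t,t+l]}\,dt,\qquad
\hat\psi(z)=\frac{\Log\hat G_{2L}(z)-\Log\hat G_L(z)}{L}.
\]
The difference removes the contribution of clusters that straddle the ends of a block. The estimator $\hat\theta$ is a measurable minimizer of $\|\psi_\theta-\hat\psi\|_\infty$ over $\Theta_0$, where the supremum is over $[0,1]^V$. It uses neither $\delta$, $f$ nor $\tau$.

\subsection{Recovery guarantee}

\begin{lemma}[Estimation of the generating function]\label{lem:psi}
Under (A1) and (A2), there is $\kappa>0$ such that, for large $T$ and $\delta\le L/2$,
\[
\E\Big(\|\hat\psi-\psi_\theta\|_\infty-\frac{C\delta}{\log T}\Big)_+\le CT^{-2\kappa}.
\]
\end{lemma}

\begin{proposition}[Stability]\label{prop:stab}
Let $\Theta_0\subset\Theta$ be compact. For all $\theta,\theta'\in\Theta_0$,
\[
\|\theta-\theta'\|^3\le C\|\psi_\theta-\psi_{\theta'}\|_\infty .
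\]
If no parameter in $\Theta_0$ has twins, the exponent $3$ can be replaced by $1$.
\end{proposition}

\begin{theorem}[Network recovery]\label{thm:upper}
Under (A1) and (A2), for large $T$ and all $\delta>0$,
\[
\E\|\hat\theta-\theta\|\le C\,(r+T^{-2\kappa})^{1/3}.
\]
If no parameter in $\Theta_0$ has twins, then $\E\|\hat\theta-\theta\|\le C\,(r+T^{-2\kappa})$.
\end{theorem}

\subsection{Mean and long-run covariance}

\begin{proposition}\label{prop:cov}
Assume (A1), (A2) and $1+\delta\le\sqrt T$. There are estimators with
\[
\E\|\hat\Lambda-\Lambda\|+\E\|\hat\Sigma-\Sigma\|\le C(1+\delta)^{1/2}\,T^{-1/4}.
\]
\end{proposition}

\begin{remark}[Time-only model]
For $V=1$, \eqref{eq:LS} gives $A=1-\sqrt{\Lambda/\Sigma}$, so $\theta$ can be estimated at a polynomial rate. The logarithmic rates are specific to networks.
\end{remark}

\section{Coupling of networks and lower bounds}\label{sec:coupling}

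The proofs for this section are in Appendix \ref{app:coupling}.

\subsection{Matching the events of two networks}

We say that two configurations of events are \emph{$\delta$-matched on $[0,T]$} if there is a bijection between subsets of their events that preserves nodes, changes times by at most $\delta$, and covers all events of both in $[0,T]$.

\begin{lemma}\label{lem:lecam}
Suppose that the Hawkes processes $(\theta,f)$ and $(\theta',f)$ can be coupled to be $\delta$-matched on $[0,T]$ with probability at least $1/2$. Then there are $P\in\mathcal P(\theta,f,\delta)$ and $P'\in\mathcal P(\theta',f,\delta)$ under which the laws of the data are within $1/2$ in total variation. Every estimator has risk at least $\|\theta-\theta'\|/4$ under one of them.
\end{lemma}

\begin{theorem}[Coupling of Hawkes networks]\label{thm:coupling}
Let $f\in\calF_\tau$, and let $(\theta_\epsilon)_{0\le\epsilon\le1}$ be a $C^1$ path in $\Theta_0$ with $\|\dot\theta_\epsilon\|\le\eta$. Suppose that $\Lambda$ and $\Sigma$ are constant along the path, and that $A_\epsilon$ has positive entries for $0<\epsilon<1$. For all $T\ge3$ and $\delta>0$, the processes $(\theta_0,f)$ and $(\theta_1,f)$ can be coupled to be $\delta$-matched on $[0,T]$, except with probability at most
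\begin{equation}\label{eq:fail}
C\eta\Big(\frac{\log T}{\delta}+\frac1{\sqrt T}\Big)+Ce^{-cT}.
\end{equation}
\end{theorem}

\paragraph{Rotations.}
For $V\ge2$, such paths pass through every interior point $(\mu_0,A_0)$ of $\Theta_0$. With $\Lambda$ its mean rate and $W\neq0$ an antisymmetric matrix, put
\begin{equation}\label{eq:rot}
\Id-A_\varphi=(\Id-A_0)\exp\{\varphi\,\diag(\Lambda)^{-1}W\},\qquad\mu_\varphi=\Lambda(\Id-A_\varphi).
\end{equation}
The mean rate is constant, $\Sigma^{-1}=(\Id-A_\varphi)\diag(\Lambda)^{-1}(\Id-A_\varphi)^\top$ has derivative zero, and $\dot A_0\ne0$. For two symmetric nodes, with $0<\alpha<1/2$ and $\mu_*>0$, we obtain the family $\theta_\varphi=(\mu_\varphi,A_\varphi)$ with
\begin{equation}\label{eq:twin}
\begin{gathered}
\Id-A_\varphi=\begin{pmatrix}1-\alpha&-\alpha\\-\alpha&1-\alpha\end{pmatrix}\begin{pmatrix}\cos\varphi&-\sin\varphi\\ \sin\varphi&\cos\varphi\end{pmatrix},\\
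\mu_\varphi=\mu_*(\cos\varphi+\sin\varphi,\ \cos\varphi-\sin\varphi).
\end{gathered}
\end{equation}
The two nodes are twins at $\varphi=0$.

\begin{remark}[Direction of an edge]\label{rk:edge}
Take $\alpha=3/7$, $\mu_*=1/7$ and $|\varphi|\le\arctan(3/4)$ in \eqref{eq:twin}. This path stays in $\Theta$, because $(1,1)(\Id-A_\varphi)=\mu_\varphi$ is positive, and $A_\varphi$ is positive except at the endpoints. These are
\[
\mu=\big(\tfrac15,\tfrac1{35}\big),\ A=\begin{pmatrix}4/5&24/35\\0&2/7\end{pmatrix}
\qquad\text{and}\qquad
\mu'=\big(\tfrac1{35},\tfrac15\big),\ A'=\begin{pmatrix}2/7&0\\24/35&4/5\end{pmatrix}.
\]
In one network only node 1 drives node 2, and in the other only node 2 drives node 1. Fix any $f\in\calF_\tau$. If $\delta\le c\log T$, Lemma \ref{lem:psi} and Proposition \ref{prop:stab} give a test between them whose errors tend to zero. If $\delta\ge C\log T$ and $T$ is large, Theorem \ref{thm:coupling} and Lemma \ref{lem:lecam} show that the two worst-case errors of any test sum to at least $1/2$. The horizon needed to orient this edge is thus $e^{\Theta(\delta)}$ as $\delta\to\infty$.
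\end{remark}

\subsection{A coupling criterion for cluster processes}

Theorem \ref{thm:coupling} is a case of a criterion for general processes of the form \eqref{eq:cluster}. Let $\calC$ be a Borel space of clusters, each of which determines a non-empty finite configuration in $[0,\infty)\times\calV$. Multiple points are allowed. Consider a measure $\nu$ on $\calC$ and functions $\beta_1,\dots,\beta_V$ with
\begin{equation}\label{eq:basic}
\nu(e^{\gamma w})\le K,\qquad0\le\beta_v\le K,\qquad\nu(\beta_v)=1.
\end{equation}
Let $\nu^+$ be $\nu$ plus a unit mass at the empty cluster $\emptyset$, for which $|\emptyset|=R(\emptyset)=0$. On bounded functions $H$ of a finite configuration $\omega$, define the commuting operators
\[
P_{t,\xi}H(\omega)=H\big(\omega+(t+\xi)\big),\qquad D^a_t=\int a(\xi)\,(P_{t,\xi}-1)\,\nu(d\xi),\quad a\in L^1(\nu).
\]
We say that $a$ is \emph{$\eta$-splittable} if there are signed kernels $\pi_v(\xi,ds)$ on $[0,\infty)$ such that, for all $t\in\R$, $s\ge0$ and $\xi\in\calC\cup\{\emptyset\}$,
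\begin{gather}
D_t^a=\sum_v\int\nu^+(d\xi)\int\pi_v(\xi,ds)\,P_{t,\xi}\,D_{t+s}^{\beta_v},\label{eq:split}\\
|\pi_v|\big(\xi,[s,\infty)\big)\le\eta\,(1+|\xi|)\,e^{-\gamma(s-R(\xi))_+}.\label{eq:splitbd}
\end{gather}
The \emph{weights} of the splitting are $p_v(\xi)=\pi_v(\xi,[0,\infty))$. In words, perturbing $\nu$ in the direction $a\nu$ has the same effect as attaching independent clusters near existing ones.

\begin{proposition}[Coupling criterion]\label{prop:criterion}
Let $(\nu_\epsilon)_{0\le\epsilon\le1}$ be continuous in total variation, and differentiable in total variation on $(0,1)$ with derivative $a_\epsilon\nu_\epsilon$. Suppose that for each $\epsilon\in(0,1)$ there are functions $\beta_v$ satisfying \eqref{eq:basic}, and that
\begin{itemize}
\item[(a)] $a_\epsilon$ is $\eta$-splittable, with weights $p_v$ such that $\nu_\epsilon^+(p_v)=0$;
\item[(b)] each $p_v$, restricted to $\calC$, is $\eta$-splittable, with weights $(p_{uv})_{u\in\calV}$ such that the matrix $\big(\nu_\epsilon^+(p_{uv})\big)_{u,v}$ is antisymmetric.
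\end{itemize}
Then the conclusion of Theorem \ref{thm:coupling} holds for the stationary cluster processes defined by $\nu_0$ and $\nu_1$, with constants depending only on $V,\gamma,K$.
\end{proposition}

\subsection{Lower bounds}

Following the path \eqref{eq:twin} from $-\varphi$ to $\varphi$ costs a displacement of order $\varphi\log T$. When the lags are short there is a cheaper path, which leaves the family of Hawkes processes and costs only $\varphi^3\log T$. This is the source of the cube root.

\begin{theorem}[Lower bounds]\label{thm:lower}
In the setting of Theorem \ref{thm:main}, for large $T$ and all $\delta>0$,
\[
\calR_T(\delta;\Theta_0,\calF)\ge c\,r,\qquad\calR_T\big(\delta;\Theta(b,B,\rho),\calF_\tau\big)\ge c\,r^{1/3}.
\]
\end{theorem}

\begin{remark}[Windows on a time grid]
Two times within $\delta/2$ of each other lie in two consecutive cells of a grid of mesh $\delta/2$. Reporting these cells in Lemma \ref{lem:lecam} shows that the lower bounds persist when every window consists of two grid cells. If every window is one cell, the events determine the windows, and the lower bounds do not apply.
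\end{remark}

\section{Discussion}

An influence network can be learned with no assumption on the position of events in their windows, but only at a logarithmic rate. For windows of a fixed length bound, any polynomial guarantee must therefore draw on an assumption about how they are produced.

Several questions remain. First, the windows in our lower bounds may depend on the whole trajectory, and we do not know the minimax rate when reports depend only on the past. Second, the lower bound $r$ holds for any fixed shapes, whereas our proof of the lower bound $r^{1/3}$ uses shapes with short lags. Third, we have kept $V$ fixed and have not studied the cost of computing $\hat\theta$. Finally, the cluster representation excludes inhibition, and we use stationarity throughout. The model of \cite{cgx} has neither restriction, and it would be useful to remove them here.

\appendix

\section{Proofs in Section \ref{sec:background}}

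\begin{proof}[Proof of Lemma \ref{lem:exp}]
Let $y_u$ be the $u$-th row sum of $(\Id-A)^{-1}$. It is bounded on $\Theta_0$, and $\sum_vA_{uv}y_v=y_u-1$. Choose $\gamma'\in(0,1]$ so that $e^{\gamma'(2y_u-1)}\le1+2\gamma'y_u$ on $\Theta_0$. Let $g_u^{(k)}$ be the exponential moment, with parameter $\gamma'$, of the size of the first $k$ generations of a cluster rooted at $u$. Then $g_u^{(0)}=1$ and $g_u^{(k+1)}=\exp\{\gamma'+\sum_vA_{uv}(g_v^{(k)}-1)\}$. By induction $g_u^{(k)}\le1+2\gamma'y_u$, so $\nu(e^{\gamma'|\xi|})\le K$.

Put $\gamma=\gamma'/(1+\tau)$. Given the genealogy, the lags between parents and children are independent, and each satisfies $\E e^{\gamma\cdot\mathrm{lag}}\le e^{\gamma\tau}$ by Jensen's inequality. Since $R$ is at most their sum, $\nu(e^{\gamma w})\le\nu(e^{\gamma'|\xi|})\le K$.
\end{proof}

\section{Proofs in Section \ref{sec:estimation}}\label{app:estimation}

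\begin{proof}[Proof of Lemma \ref{lem:psi}]
Take $T$ so large that $1\le L\le T/4$. Let $G_l(z)=\E z^{N(0,l]}$. By \eqref{eq:cluster},
\[
\log G_l(z)=\int\nu(d\xi)\int_\R\big(z^{(t+\xi)(0,l]}-1\big)\,dt.
\]
Since $1-z^n\le|n|$, we have $G_l\ge e^{-l\bar\Lambda}\ge T^{-\kappa_0}$ for $l\le3L$.

Suppose $R=R(\xi)\le l$. For $t\in(0,l-R]$ the whole cluster is counted, and the integrals over $(-R,0]$ and $(l-R,l]$ do not depend on $l$. The inner integral therefore equals $l(z^{n(\xi)}-1)+b(\xi,z)$, where $|b|\le3R$ and $b$ does not depend on $l$. If $R>l$, both the inner integral and this expression are $O(R)$. With $b(z)=\nu(b(\cdot,z))$, Lemma \ref{lem:exp} gives
\begin{equation}\label{eq:Gl}
|\log G_l(z)-l\psi_\theta(z)-b(z)|\le Ce^{-\gamma l/2}.
\end{equation}

For an interval $I$ of length $l\le3L$, let $\bar G_I(z)=\frac2T\int_0^{T/2}z^{N(t+I)}dt$, which has mean $G_l(z)$. Adding a cluster $(s,\xi)$ changes $\bar G_I(z)$ by at most $2/T$ times the measure of the set of $t\in[0,T/2]$ for which $t+I$ meets $[s,s+R]$. This bound is at most $2(l+R)/T$, and its integral over $s$ is $l+R$. The Poincar\'e inequality gives $\Var\,\bar G_I(z)\le CL^2/T$.

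Both $\bar G_I$ and $G_l$ are increasing in each $z_v$, and $G_l$ is $CL$-Lipschitz. Comparing them on a grid of mesh $1/q$, with $q=\lceil T^{2\kappa_0}\rceil$, we get
\begin{equation}\label{eq:unif}
\E\|\bar G_I-G_l\|_\infty\le CL\big((q+1)^VT^{-1/2}+q^{-1}\big)\le CLT^{-2\kappa_0}.
\end{equation}

By (A2), $N(t,t+l-\delta]\le\tilde N(t,t+l]\le N(t-\delta,t+l]$ in each coordinate. Hence, whatever the windows are,
\[
\bar G_{(-\delta,l]}\le\hat G_l\le\bar G_{(0,l-\delta]},\qquad l\in\{L,2L\}.
\]
The function $\Log$ is non-decreasing and $T^{\kappa_0}$-Lipschitz, and $\Log G_{l\pm\delta}=\log G_{l\pm\delta}$. So \eqref{eq:Gl} and \eqref{eq:unif} give
\[
\|\Log\hat G_l-l\psi_\theta-b\|_\infty\le\delta\|\psi_\theta\|_\infty+Ce^{-\gamma L/4}+Z_l,\qquad Z_l\ge0,\quad\E Z_l\le CLT^{-\kappa_0}.
\]
Subtract the cases $l=2L$ and $l=L$, divide by $L$, and note that $e^{-\gamma L/4}$ is a negative power of $T$.
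\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:stab}]
Put $\eta=\|\psi_\theta-\psi_{\theta'}\|_\infty$ and $d=\|A-A'\|$. Primes refer to $\theta'$. For $x\in(0,\infty)^V$, define
\[
\ell_v(x)=\mu_v+(xA)_v,\qquad J_\theta(x)=\sum_v\Big(x_v\log\frac{x_v}{\ell_v(x)}-x_v+\ell_v(x)\Big),\qquad H=J_\theta-J_{\theta'}.
\]

\emph{Step 1: $H$ is small on a cube.}
For $z\in(0,1]^V$, \eqref{eq:psi} gives
\[
\sum_vx_v\log z_v-\psi_\theta(z)=\sum_v\big(x_v\log g_v-\ell_v(x)(g_v-1)\big)\le J_\theta(x),
\]
with equality if $g_v=x_v/\ell_v(x)$ for all $v$. Let $x\in(0,x_0)^V$, where $x_0$ is small and depends only on $\Theta_0$. Then this $g$ lies in $(0,1]^V$, and it is the fixed point for $z_u=g_u\exp\{\sum_vA_{uv}(1-g_v)\}\le1$. So $J_\theta(x)$ is the maximum over $z$ of the left side, and $|H|\le\eta$ on $(0,x_0)^V$.

\emph{Step 2: the derivatives of $H$ are small.}
The terms $x_v\log x_v$ cancel in $H$. Thus $\partial_i\partial_jH=P/q$, where $q=\prod_v(\ell_v\ell_v')^2$ and $P$ is a polynomial of degree at most $4V$. Fix a smooth probability density $\chi$ with compact support in $(0,x_0)^V$. By the equivalence of norms on polynomials of bounded degree,
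\[
c\|P\|^2\le\int\chi\,\frac{P^2}{q}=\int H\,\partial_i\partial_j(\chi P)\le C\eta\|P\|.
\]
So $\|P\|\le C\eta$, and each derivative of $H$ of order at least two is $O(\eta)$ on bounded subsets of $(0,\infty)^V$. The same holds for $\nabla H$, because $\int\chi\nabla H=-\int H\nabla\chi=O(\eta)$.

The Hessian form of $J_\theta$ at $x$ is $\sum_vx_v^{-1}\big(y_v-x_v(yA)_v/\ell_v(x)\big)^2$. If it vanishes at $y\neq0$, then $t=\max_v|y_v|/x_v$ satisfies $t\le t\max_v(xA)_v/\ell_v(x)<t$, which is impossible. Hence $J_\theta$ is strongly convex on compact convex sets, uniformly over $\Theta_0$. Also $J_\theta\ge0=J_\theta(\Lambda)$, so $\nabla J_\theta(\Lambda)=0$. It follows that
\[
c\|\Lambda-\Lambda'\|\le\|\nabla J_{\theta'}(\Lambda)-\nabla J_{\theta'}(\Lambda')\|=\|\nabla H(\Lambda)\|\le C\eta.
\]
Since $\mu=\Lambda(\Id-A)$, we get $\|\theta-\theta'\|\le C(d+\eta)$. As $\eta$ is bounded, it remains to prove $d^3\le C\eta$, and $d\le C\eta$ in the absence of twins.

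\emph{Step 3: polynomial relations.}
Define the linear forms $p_v(y)=(yA)_v/\Lambda_v$ and $p_v'(y)=(yA')_v/\Lambda_v$. Then $\ell_v(\Lambda+y)=\Lambda_v(1+p_v)$, while $\ell'_v(\Lambda+y)$ differs from $\Lambda_v(1+p_v')$ by a constant that is $O(\eta)$. Dropping this constant changes each Taylor coefficient of $H(\Lambda+y)$ by $O(\eta)$, and turns $H(\Lambda+y)$ into
\[
\sum_v\int_{p_v'(y)}^{p_v(y)}\frac{\Lambda_vt-y_v}{1+t}\,dt.
\]
Its homogeneous part of degree $j+2$ is $(-1)^jE_j$, where
\[
E_j(y)=\sum_v\int_{p_v'(y)}^{p_v(y)}(\Lambda_vt-y_v)\,t^j\,dt .
\]
By Step 2, for each $j\ge0$, all coefficients of $E_j$ are $O(\eta)$.

If all $E_j$ vanish, then $A=A'$. Indeed, for each $y$, the compactly supported function
\[
t\mapsto\sum_v(\Lambda_vt-y_v)\,k_v(t),\qquad k_v(t)=\mathbf 1\{t<p_v(y)\}-\mathbf 1\{t<p_v'(y)\},
\]
has zero moments and so vanishes almost everywhere. On each interval where the integers $k_v$ are constant, its constant term gives $\sum_vy_vk_v=0$. If the $y_v$ are linearly independent over $\mathbb Q$, this forces $k_v=0$, and so $p_v(y)=p_v'(y)$. Such $y$ are dense.

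\emph{Step 4: the first-order term.}
Suppose that the claim fails. Then there is a sequence of pairs with $d>0$ and $\eta=o(d^3)$, or $\eta=o(d)$ in the case without twins. Pass to a subsequence along which $\theta$ and $\theta'$ converge. By Steps 2 and 3 they have the same limit $\theta^*$, so $d\to0$. Stars denote limits. Put
\[
\bar p_v=\frac{p_v+p_v'}2,\qquad e_v=\frac{p_v-p_v'}2,\qquad s_v=\frac{y_v}{\Lambda_v}-\bar p_v .
\]
The map $y\mapsto s$ converges to the invertible map $y\mapsto y(\Id-A^*)\diag(\Lambda^*)^{-1}$, so we may use $s$ as coordinates. Then
\begin{equation}\label{eq:Ej}
E_j=\sum_v\Lambda_v\int_{-e_v}^{e_v}(t-s_v)(\bar p_v+t)^j\,dt .
\end{equation}
Write $e_v=\sum_ue_{vu}s_u$. Along a further subsequence, $e_{vu}/d\to e^*_{vu}$, and the matrix $e^*$ is not zero. Dividing \eqref{eq:Ej} by $d$ gives in the limit
\[
\sum_v\Lambda_v^*\,s_v\,e_v^*\,(p_v^*)^j=0\qquad\text{for all }j\ge0.
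\]
Two nodes are twins at $\theta^*$ exactly when their forms $p_v^*$ coincide. Apply the Vandermonde determinant at points where the distinct forms take distinct values. It follows that the sum of $\Lambda_v^*s_ve_v^*$ over each class of nodes with a common form vanishes identically. The coefficients of $s_v^2$ and $s_vs_u$ show that
\begin{equation}\label{eq:estar}
e_{vu}^*=0\quad\text{unless $u\ne v$ are twins at $\theta^*$}.
\end{equation}
Without twins, this contradicts $e^*\ne0$ and proves the second claim.

\emph{Step 5: the third-order term.}
Choose $u$ such that $e_{vu}^*\ne0$ for some $v\neq u$. Put $h_m=\bar p_m-\bar p_u=\sum_vh_{mv}s_v$, so that $h_u=0$, and let
\[
\Gamma=\max_{m\ne u}|e_{mu}|\,(h_{mu}^2+e_{mu}^2)\ \ge\ c\,d^3 .
\]
By \eqref{eq:Ej},
\[
-\tfrac32\big(E_2-2\bar p_uE_1+\bar p_u^2E_0\big)=\sum_m\Lambda_m\big(s_me_m(3h_m^2+e_m^2)-2h_me_m^3\big).
\]
For $v\ne u$, the coefficient of $s_u^3s_v$ gives
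\[
\Lambda_ve_{vu}(3h_{vu}^2+e_{vu}^2)=O(\eta)-3\Lambda_ue_{uu}^2e_{uv}+2\sum_{m\ne u}\Lambda_m\big(h_{mv}e_{mu}^3+3h_{mu}e_{mu}^2e_{mv}\big).
\]
Here $e_{uu}=o(d)$ by \eqref{eq:estar}. Next, $h_{mv}e_{mu}^3=o(d^3)$: if $m$ is a twin of $u$ at $\theta^*$ then $h_{mv}\to0$, and otherwise $e_{mu}=o(d)$. Finally, $|h_{mu}|e_{mu}^2\le\Gamma$ and $e_{mv}=O(d)$. Taking the maximum over $v\ne u$, we find $\Gamma\le C\eta+o(d^3)+Cd\,\Gamma$. Hence $\Gamma=o(d^3)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
If $\delta>L/2$, then $r\ge c$, and the claims hold because $\Theta_0$ is bounded. Otherwise, use $\|\psi_{\hat\theta}-\psi_\theta\|_\infty\le2\|\hat\psi-\psi_\theta\|_\infty$, Lemma \ref{lem:psi}, Proposition \ref{prop:stab} and Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cov}]
Put $l=(1+\delta)\sqrt T$, $q=\lfloor T/l\rfloor$ and $\varepsilon=(1+\delta)^{1/2}T^{-1/4}\le1$, so that $q^{-1/2}\le2\varepsilon$. For $j\le q$, let $Y_j=l^{-1/2}\big(N((j-1)l,jl]-l\Lambda\big)$, and define $\tilde Y_j$ from $\tilde N$ in the same way. The two counts differ only through events within $\delta$ of the endpoints, so $\E\|\tilde Y_j-Y_j\|^2\le C(1+\delta)^2/l=C\varepsilon^2$.

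Campbell's formula gives $\E Y_j^\top Y_j=\Sigma+O(1/l)$ and $\E\|q^{-1}\sum_jY_j\|^2\le C/q$. Adding a cluster $(s,\xi)$ changes $q^{-1}\sum_jY_j^\top Y_j$ by at most $C|\xi|^2/(q\sqrt l)$ in $L^2$, and not at all unless $-R(\xi)\le s\le T$. By the Poincar\'e inequality, its entries have variance at most $C/q$. By the Cauchy--Schwarz inequality, the empirical covariance $\hat\Sigma$ of the $\tilde Y_j$, which does not depend on $\Lambda$, satisfies $\E\|\hat\Sigma-\Sigma\|\le C\varepsilon$. The same bounds apply to $\hat\Lambda=\tilde N(0,ql]/(ql)$.
\end{proof}

\section{Proofs in Section \ref{sec:coupling}}\label{app:coupling}

\begin{proof}[Proof of Lemma \ref{lem:lecam}]
On the matching event, give both members of a matched pair with times $t,t'$ the window $[(t\vee t')-\delta,\ t\vee t']$. Give every other event, at time $t$, the window $[t-\delta,t]$. Then (A2) holds in both processes. On the matching event, unmatched events lie outside $[0,T]$ and are not observed, so the two data sets coincide. There the errors of an estimator for $\theta$ and for $\theta'$ sum to at least $\|\theta-\theta'\|$.
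\end{proof}

\subsection{Proof of Proposition \ref{prop:criterion}}

We may assume $\delta\le T/2$, since that case implies \eqref{eq:fail} for larger $\delta$. By Fatou's lemma, $\nu_\epsilon(e^{\gamma w})\le K$ also holds at $\epsilon=0,1$.

\paragraph{Reduction to a circle.}
Let $S=4T$, and let $\bbT$ be the circle obtained by joining the ends of $[-2T,2T]$. Keep the clusters rooted in this interval and wrap them around $\bbT$. The result agrees with the stationary process on $[-T/2,3T/2]$, unless a cluster with $R\ge3T/2$ enters this interval from before $-2T$ or by wrapping around. This has probability at most $Ce^{-cT}$. It therefore suffices to match all events of the two processes on $\bbT$ within distance $\delta$. From now on, $\Pi$ and $N$ are the processes on $\bbT$, and $|x-t|$ is the distance on $\bbT$.

\paragraph{Reduction to a derivative.}
For finite configurations on $\bbT\times\calV$, let $d(\omega,\omega')$ be the smallest maximal displacement among node-preserving bijections, and $\infty$ if there is none. The metric $1\wedge(d/\delta)$ makes the configurations a Polish space. By Kantorovich--Rubinstein duality \cite[Theorem 5.10]{villani}, the minimum of $\E[1\wedge(d/\delta)]$ over couplings equals the supremum of $\E_1F(N)-\E_0F(N)$ over functions with
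\[
0\le F\le1,\qquad|F(\omega)-F(\omega')|\le d(\omega,\omega')/\delta.
\]
Fix such an $F$. With $\mathsf m_\epsilon=dt\otimes\nu_\epsilon$, we have $\E_\epsilon F=e^{-S\nu_\epsilon(\calC)}\sum_k\frac1{k!}\int F\,d\mathsf m_\epsilon^k$. This is continuous on $[0,1]$, and termwise differentiation on $(0,1)$ gives
\[
\frac{d}{d\epsilon}\E_\epsilon F(N)=Q:=\int_{\bbT}\E\,D_t^{a}F(N)\,dt .
\]
Since $\Pr[d>\delta]\le\E[1\wedge(d/\delta)]$, it remains to prove, for each fixed $\epsilon$, that
\begin{equation}\label{eq:goal}
|Q|\le C\eta\big(\delta^{-1}\log S+S^{-1/2}\big).
\end{equation}

\paragraph{The cost of moving clusters.}
Let $F'_{x,\xi}(\omega)$ be the derivative of the Lipschitz function $x\mapsto F(\omega+(x+\xi))$, set to zero where it does not exist. For a function $U(x,\Pi)$, define
\[
\calJ_v(U)=\int_{\bbT}dx\int\nu(d\xi)\,\beta_v(\xi)\,\E\big[U(x,\Pi)\,F'_{x,\xi}(N)\big],\qquad
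U^*=\max_{(x,\xi)\in\Pi}\big|U\big(x,\Pi\setminus(x,\xi)\big)\big|,
\]
with $U^*=0$ if $\Pi$ is empty.

\begin{lemma}\label{lem:move}
If $\E U^*<\infty$, then $|\calJ_v(U)|\le K\delta^{-1}\,\E U^*$.
\end{lemma}

\begin{proof}
Condition on the clusters $\xi_1,\dots,\xi_k$ of $\Pi$. Their positions $x_1,\dots,x_k$ are independent and uniform, and $F(N)$ is a $\delta^{-1}$-Lipschitz function of them for the maximum norm. By Rademacher's theorem, $\sum_i|\partial_{x_i}F|\le\delta^{-1}$ almost surely. By \eqref{eq:mecke},
\[
\calJ_v(U)=\E\sum_i\beta_v(\xi_i)\,U\big(x_i,\Pi\setminus(x_i,\xi_i)\big)\,\partial_{x_i}F.\qedhere
\]
\end{proof}

A \emph{flux} of a signed measure $\zeta$ on $\bbT$ is a bounded function $h$ with $\int G\,d\zeta=\int G'h\,dx$ for all Lipschitz $G$. The difference of two unit point masses has as a flux, up to sign, the indicator of an arc joining the points. If $h$ is a flux of $\zeta$, then
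\begin{equation}\label{eq:flux}
\int\zeta(dx)\,D_x^{\beta_v}F=\int_{\bbT}dx\int\nu(d\xi)\,\beta_v(\xi)\,h(x)\,F'_{x,\xi}.
\end{equation}

\paragraph{Dyadic blocks.}
In this proof, $L=2^{-m}S$, with $m$ chosen so that $\log S\le L<2\log S$. Then $m\le2L$. Let $\calD_0,\dots,\calD_m$ be nested partitions of $\bbT$ into arcs of length $2^jL$, and let $I_j(t)$ be the arc of $\calD_j$ containing $t$. For an arc $I$ and a function $g$ on $\calC$, put
\[
D_I^g=\frac1{|I|}\int_ID_t^g\,dt,\qquad\Pi_I(g)=\sum_{(t,\xi)\in\Pi,\ t\in I}g(\xi),\qquad X_I(g)=\Pi_I(g)-|I|\,\nu(g).
\]
Applying \eqref{eq:mecke} once and twice gives, for bounded $H$ and $I\subset I'$,
\begin{equation}\label{eq:chaos}
\E D_I^{g}H=\E\Big[H\,\frac{X_I(g)}{|I|}\Big],\qquad
|I|\,\E D_I^gD_{I'}^{g'}H=\E\Big[H\,\frac{X_I(g)X_{I'}(g')-\Pi_I(gg')}{|I'|}\Big].
\end{equation}
Let $M=1+\max_{I\in\calD_0}\Pi_I(w)/L$. We have $\E e^{\gamma\Pi_I(w)}\le e^{KL}$ for $I\in\calD_0$, and there are at most $e^L$ such arcs. So $\Pr[M>1+y]\le e^{L(1+K-\gamma y)}$, and $\E M^4\le C$. Every cluster of $\Pi$ has $w\le ML$. If $|g|\le Cw$, then $|X_I(g)|\le CM|I|$ for every dyadic arc, also after points are deleted from $\Pi$.

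\begin{lemma}\label{lem:square}
Let $\mathcal A(x)$ consist of the arcs $I_j(x)$, $0\le j\le m$, and $I_j(x)\setminus I_{j-1}(x)$, $1\le j\le m$. If $|g|\le Cw$, there is a random variable $Z$ with $\E Z^2\le CL^2$ such that
\[
\max_x\sum_{I\in\mathcal A(x)}\frac{X_I(g)^2}{|I|}\le CMZ .
\]
\end{lemma}

\begin{proof}
Write $X_I=X_I(g)$, $I_0^*=I_0(x)$ and $I_j^*=I_j(x)\setminus I_{j-1}(x)$. The arcs $I_j^*$ are disjoint, and
\[
\frac{|X_{I_j(x)}|}{|I_j(x)|^{1/2}}\le\sum_{i\le j}2^{-(j-i)/2}\,\frac{|X_{I_i^*}|}{|I_i^*|^{1/2}}.
\]
By Young's convolution inequality, the sum in the lemma is at most $C\sum_iX_{I_i^*}^2/|I_i^*|$. Put $Y_I=(X_I^2/|I|)\wedge|X_I|$, so that $X_I^2/|I|\le CMY_I$. The inequality of the lemma then holds with $Z=\max_x\sum_iY_{I_i^*}$.

By \eqref{eq:basic}, $\log\E e^{\lambda X_I}=|I|\,\nu(e^{\lambda g}-1-\lambda g)\le C|I|\lambda^2$ for $|\lambda|\le c$. Chernoff's bound gives $\Pr[Y_I>y]\le2e^{-cy}$, and hence $\E e^{c'Y_I}\le e$ for some $c'>0$. For fixed $x$, the $m+1$ variables $Y_{I_i^*}$ are independent, and they depend on $x$ only through $I_0(x)$. Thus $\E e^{c'Z}\le2^me^{m+1}$, which implies $\E Z^2\le C(m+1)^2\le CL^2$.
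\end{proof}

We now compare $Q$ successively with
\[
Q'=\sum_v\int_{\bbT}\E\,D_t^{p_v}D_{I_0(t)}^{\beta_v}F\,dt,\qquad
Q_j=\sum_{u,v}\int_{\bbT}\E\,D_t^{p_{uv}}D_{I_j(t)}^{\beta_u}D_{I_j(t)}^{\beta_v}F\,dt,\quad0\le j\le m .
\]

\paragraph{Step 1: from $Q$ to $Q'$.}
In \eqref{eq:split}, replace $D_{t+s}^{\beta_v}$ by $D_{I_0(t)}^{\beta_v}$. The right side becomes $\sum_v\big(D_t^{p_v}+\nu^+(p_v)\big)D_{I_0(t)}^{\beta_v}$, and $\nu^+(p_v)=0$ by (a). Therefore
\[
Q-Q'=\sum_v\int_{\bbT}dt\int\nu^+(d\xi)\ \E\Big[P_{t,\xi}\int\zeta_v(t,\xi,dx)\,D_x^{\beta_v}F\Big].
\]
Here $\zeta_v(t,\xi,\cdot)$ is the image of $\pi_v(\xi,\cdot)$ under $s\mapsto t+s$, minus $p_v(\xi)$ times the uniform law on $I_0(t)$.

To construct a flux $h_v(t,\xi,\cdot)$ of $\zeta_v$, join $t+s$ to $t$ by a shortest arc, and join $t$ to each point of $I_0(t)$ inside $I_0(t)$. The first arc contains $x$ only if $s\ge|x-t|$. So \eqref{eq:splitbd} gives
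\[
|h_v(t,\xi,x)|\le2\eta\,(1+|\xi|)\,e^{-\gamma(|x-t|-R(\xi)-L)_+}.
\]
The clusters rooted in one arc of $\calD_0$ satisfy $\sum(1+|\xi|)\le2ML$ and $R+L\le2ML$. Summing over the arcs, we get for every $x$
\begin{equation}\label{eq:hsum}
\sum_{(t,\xi)\in\Pi}|h_v(t,\xi,x)|+\int_{\bbT}|h_v(t,\emptyset,x)|\,dt\le C\eta M^2L .
\end{equation}
By \eqref{eq:flux}, and \eqref{eq:mecke} in the variable $(t,\xi)$, we have $Q-Q'=\sum_v\calJ_v(U_v)$ with
\[
U_v(x,\Pi)=\sum_{(t,\xi)\in\Pi}h_v(t,\xi,x)+\int_{\bbT}h_v(t,\emptyset,x)\,dt.
\]
Lemma \ref{lem:move} and \eqref{eq:hsum} give $|Q-Q'|\le C\eta L/\delta$.

\paragraph{Step 2: from $Q'$ to $Q_0$.}
Make the same replacement in the splitting of $D_t^{p_v}$. The operator in $Q'$ becomes
\[
\sum_{u,v}\big(D_t^{p_{uv}}+\nu^+(p_{uv})\big)\,D_{I_0(t)}^{\beta_u}D_{I_0(t)}^{\beta_v}.
\]
The terms with $\nu^+(p_{uv})$ cancel by (b), because the operators commute. What remains is the operator in $Q_0$. Let $h_{uv}$ be the fluxes of this replacement, which also satisfy \eqref{eq:hsum}. Using \eqref{eq:flux}, the first identity in \eqref{eq:chaos}, and then \eqref{eq:mecke}, we get $Q'-Q_0=\sum_{u,v}\calJ_u(U_{uv})$ with
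\[
U_{uv}(x,\Pi)=\sum_{(t,\xi)\in\Pi}h_{uv}(t,\xi,x)\frac{X_{I_0(t)}(\beta_v)-\beta_v(\xi)}{L}+\int_{\bbT}h_{uv}(t,\emptyset,x)\frac{X_{I_0(t)}(\beta_v)}{L}\,dt .
\]
Both fractions are at most $CM$ in absolute value. So $U_{uv}^*\le C\eta M^3L$, and $|Q'-Q_0|\le C\eta L/\delta$.

\paragraph{Step 3: from $Q_0$ to $Q_m$.}
Let $\hat I\in\calD_{j+1}$ be the parent of $I\in\calD_j$. Then
\[
Q_j-Q_{j+1}=\sum_{u,v}\sum_{I\in\calD_j}|I|\ \E\,D_I^{p_{uv}}\Big(D_I^{\beta_v}\big(D_I^{\beta_u}-D_{\hat I}^{\beta_u}\big)+D_{\hat I}^{\beta_u}\big(D_I^{\beta_v}-D_{\hat I}^{\beta_v}\big)\Big)F .
\]
The difference of the uniform laws on $I$ and $\hat I$ has a flux $h_I$ with $|h_I|\le\mathbf 1_{\hat I}$. By \eqref{eq:flux} and \eqref{eq:chaos}, $Q_0-Q_m$ is a sum of $2V^2$ terms $\eta\,\calJ_u(U)$ or $\eta\,\calJ_v(U)$, with $U$ of the form
\[
U(x,\Pi)=\sum_{j<m}\sum_{I\in\calD_j}h_I(x)\,\frac{X_I(g)X_{I'}(\beta)-\Pi_I(g\beta)}{|I'|}.
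\]
Here $g=p_{uv}/\eta$ satisfies $|g|\le2w$, and $(I',\beta)$ is $(I,\beta_v)$ or $(\hat I,\beta_u)$.

For given $x$, at most two arcs $I$ contribute at each level, and for them $I,I'\in\mathcal A(x)$. Deleting a point of $\Pi$ changes $X_I(g)$ and $X_{I'}(\beta)$ by at most $CML$, and $\Pi_I(|g\beta|)\le CM|I|$. Hence
\[
U^*\le C\max_x\sum_{I\in\mathcal A(x)}\frac{X_I(g)^2+X_I(\beta)^2+M^2L^2}{|I|}+CMm .
\]
Since $\sum_{I\in\mathcal A(x)}|I|^{-1}\le4/L$, Lemma \ref{lem:square} and the Cauchy--Schwarz inequality give $\E U^*\le CL$. Thus $|Q_0-Q_m|\le C\eta L/\delta$.

\paragraph{Step 4: the last term.}
We have $I_m(t)=\bbT$. So $Q_m$ is the sum over $u,v$ of the inner products, in $L^2(\mathsf m_\epsilon^3)$, of $\E D_{y_1}D_{y_2}D_{y_3}F$ with $S^{-2}\,p_{uv}\otimes\beta_u\otimes\beta_v$. The first function has norm at most $\sqrt6$ by the isometry in \eqref{eq:fock}. The second has norm at most $C\eta S^{-1/2}$. Thus $|Q_m|\le C\eta S^{-1/2}$.

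Adding the four steps proves \eqref{eq:goal}, and with it the proposition. \qed

\subsection{Proof of Theorem \ref{thm:coupling}}

We verify the hypotheses of Proposition \ref{prop:criterion}. Let $o(\xi)$ be the node of the root, and let $b_{uv}(\xi)$ be the number of events at $v$ whose parent is at $u$. Put $\beta_v=\mathbf 1\{o=v\}/\mu_v$. By Lemma \ref{lem:exp}, \eqref{eq:basic} holds after enlarging $K$.

List the events of a cluster in increasing order of time. With respect to counting measure on nodes and genealogies, and Lebesgue measure on the times, $\nu$ has density
\begin{equation}\label{eq:density}
\mu_{o(\xi)}\prod_{\text{edges }u\to v}A_{uv}f_{uv}(\text{lag})\ \prod_{u,v}e^{-n_u(\xi)A_{uv}} .
\end{equation}
By Scheff\'e's lemma, $\theta\mapsto\nu$ is continuous in total variation. Near a point where $A$ is positive, the first two derivatives in $\theta$ of the logarithm of \eqref{eq:density} are $O(|\xi|)$. By Lemma \ref{lem:exp}, the map is differentiable in total variation there. Its derivative in a direction $(\mu',A')$ is $a[\mu',A']\,\nu$, where
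\[
a[\mu',A']=\sum_v\mu_v'\beta_v+\sum_{u,v}A'_{uv}\Big(\frac{b_{uv}}{A_{uv}}-n_u\Big).
\]

\paragraph{Every score is splittable.}
Cutting an edge $u\to v$ turns a cluster with a marked edge into a cluster $\xi$, a marked event of $\xi$ at $u$, a lag, and a cluster rooted at $v$. This is a bijection that preserves the reference measures, and \eqref{eq:density} factorizes along it. Let $\phi_{uv}(\xi,ds)=\sum_{s'}f_{uv}(s-s')\,ds$, where $s'$ runs over the times of the events of $\xi$ at $u$. It has mass $n_u(\xi)$, and
\[
\int b_{uv}(\xi)\,P_{t,\xi}\,\nu(d\xi)=A_{uv}\int\nu(d\xi)\int\phi_{uv}(\xi,ds)\,P_{t,\xi}\big(1+D_{t+s}^{\beta_v}\big).
\]
Applied to a constant function, this gives $\nu(b_{uv})=A_{uv}\nu(n_u)$. Hence $a[\mu',A']$ satisfies \eqref{eq:split}, where $\pi_v(\xi,\cdot)=\sum_uA'_{uv}\phi_{uv}(\xi,\cdot)$ for $\xi\in\calC$, and $\pi_v(\emptyset,\cdot)$ is a mass $\mu_v'$ at $0$. By (A1) and Markov's inequality, \eqref{eq:splitbd} holds with $C\|(\mu',A')\|$ in place of $\eta$. The weights satisfy
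\begin{equation}\label{eq:weights}
p_v(\xi)=(n(\xi)A')_v\ \text{ for }\xi\in\calC,\qquad\nu^+(p_v)=(\mu'+\Lambda A')_v .
\end{equation}

\paragraph{Condition (a).}
We have $a_\epsilon=a[\dot\mu,\dot A]$. Differentiating $\mu=\Lambda(\Id-A)$ with $\Lambda$ constant gives $\dot\mu+\Lambda\dot A=0$, so $\nu^+(p_v)=0$.

\paragraph{Condition (b).}
Let $\Omega=(\Id-A)^{-1}\dot A$. Fix $v$, and take the direction $\mu_u'=\mu_u\Omega_{uv}$, $A'_{u'u}=A_{u'u}\Omega_{uv}$. Since $n_u=\mathbf 1\{o=u\}+\sum_{u'}b_{u'u}$,
\[
a[\mu',A']=\sum_u\big(n_u-(nA)_u\big)\Omega_{uv}=(n\dot A)_v=p_v\qquad\text{on }\calC .
\]
So $p_v$ is itself a score, and it is $C\eta$-splittable. By \eqref{eq:weights}, its weights satisfy $\nu^+(p_{uv})=\Lambda_u\Omega_{uv}$. Differentiating \eqref{eq:LS} gives
\[
0=\dot\Sigma=(\Id-A)^{-\top}\big(\Omega^\top\diag(\Lambda)+\diag(\Lambda)\,\Omega\big)(\Id-A)^{-1}.
\]
Thus $(\Lambda_u\Omega_{uv})$ is antisymmetric, and Proposition \ref{prop:criterion} applies with $C\eta$ in place of $\eta$. \qed

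\subsection{Proof of Theorem \ref{thm:lower}}

For the first bound, fix $f\in\calF$ and an interior point of $\Theta_0$. Apply Theorem \ref{thm:coupling} to the path \eqref{eq:rot} with $\varphi=c_0r\epsilon$, $0\le\epsilon\le1$. Its speed is at most $Cc_0r$, so \eqref{eq:fail} is at most $1/2$ for small $c_0$ and large $T$. Its endpoints are at distance at least $c\,c_0r$, and Lemma \ref{lem:lecam} applies.

For the second bound we may assume $\delta\le\log T$, by monotonicity. On nodes 1 and 2 use \eqref{eq:twin}, with $\alpha=\rho/4$ and $\mu_*=(b+B)/2$. Let any other nodes be independent Poisson processes of rate $\mu_*$, identical in the two coupled networks. Put $\varphi=c_0r^{1/3}$ with $c_0$ small. Then $\theta_{\pm\varphi}\in\Theta(b,B,\rho)$ and $\|\theta_\varphi-\theta_{-\varphi}\|\ge c\varphi$. By Lemma \ref{lem:lecam}, it suffices to match the two processes on nodes 1 and 2.

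We first \emph{flatten} each cluster by moving all its events to the time of its root. A flat cluster is a vector $n\in\{0,1,\dots\}^2\setminus\{0\}$, and we identify $\emptyset$ with $0$. Let $\bar\nu_\varphi(n)$ be the rate of flat clusters $n$ under $\theta_\varphi$.

\paragraph{Step 1: the rates of flat clusters.}
For $V=2$ and positive $A$, with $y=nA$, this rate is
\begin{equation}\label{eq:flat}
(\mu_1A_{12}n_1+\mu_2A_{21}n_2)\prod_{v=1}^2\frac{e^{-y_v}\,y_v^{\,n_v-1}}{n_v!}.
\end{equation}
Indeed, by Good's multivariate Lagrange formula \cite{good}, applied to \eqref{eq:psi}, the coefficient of $z^n$ in $g_1$ equals the coefficient of $x^n$ in $x_1\det\big(\Id-A\,\diag(x)\big)\prod_ve^{y_v(x_v-1)}$. This is $\prod_ve^{-y_v}y_v^{n_v}/n_v!$ times
\[
\frac{n_1}{y_1}\Big[\Big(1-A_{11}\frac{n_1-1}{y_1}\Big)\Big(1-A_{22}\frac{n_2}{y_2}\Big)-A_{12}A_{21}\frac{(n_1-1)n_2}{y_1y_2}\Big]=\frac{n_1A_{12}}{y_1y_2},
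\]
and $g_2$ is symmetric.

Put $q=n/|n|$. By \eqref{eq:flat}, $\log\big(\bar\nu_\varphi(n)/\bar\nu_0(n)\big)=|n|\,h_1(\varphi,q)+h_2(\varphi,q)$, where, with $(\mu,A)=\theta_\varphi$,
\begin{align*}
h_1&=\sum_v\Big(q_v\log\frac{(qA)_v}{\alpha}-(qA)_v+\alpha\Big),\\
h_2&=\log\frac{\mu_1A_{12}q_1+\mu_2A_{21}q_2}{\mu_*\alpha}-\sum_v\log\frac{(qA)_v}{\alpha}.
\end{align*}
Both are smooth for small $\varphi$ and $q$ in the closed simplex, and both vanish at $\varphi=0$. At $\varphi=0$,
\[
\partial_\varphi(qA)=(\alpha-q_2,\ q_1-\alpha),\qquad\partial_\varphi(\mu_1A_{12})=\mu_*=-\partial_\varphi(\mu_2A_{21}),
\]
so $\partial_\varphi h_1=\partial_\varphi h_2=0$ there. The second-order terms are even in $\varphi$. Therefore
\begin{equation}\label{eq:cubic}
\big|\log\bar\nu_\varphi(n)-\log\bar\nu_{-\varphi}(n)\big|\le C\varphi^3|n|\qquad\text{for all }n .
\end{equation}

\paragraph{Step 2: the path.}
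Define the \emph{parent} of $n'\ne0$ by lowering its larger coordinate by one, choosing the first in case of a tie. This makes the lattice a tree rooted at $0$. If $n\neq0$ is the parent of $n'=n+\mathbf e_v$, then $n'_v\ge|n'|/2$, and \eqref{eq:flat} gives
\[
\frac{\bar\nu_0(n')}{\bar\nu_0(n)}=\alpha e^{-2\alpha}\Big(1+\frac1{|n|}\Big)^{|n|-1}\frac{|n'|}{n'_v}\le2\alpha e^{1-2\alpha}<1 .
\]
From $n$ to $n'$, the quantity $|n|h_1+h_2$ changes by $O(\varphi)$, because $h_1,\nabla_qh_1,h_2$ are $O(\varphi)$ and $q$ changes by $O(1/|n|)$. Let $\tilde\nu_\epsilon=\bar\nu_{-\varphi}^{\,1-\epsilon}\,\bar\nu_\varphi^{\,\epsilon}$. For small $c_0$, there is then a constant $\varrho<1$ with $\tilde\nu_\epsilon(n')\le\varrho\,\tilde\nu_\epsilon(n)$. In particular $\tilde\nu_\epsilon(n)\le C\varrho^{|n|}$.

The five functions $n_1,n_2,n_1^2,n_1n_2,n_2^2$ are linearly independent on the five points with $1\le|n|\le2$. So there is a unique signed measure $\sigma_\epsilon$ on these points for which $\nu_\epsilon=\tilde\nu_\epsilon+\sigma_\epsilon$ has first moments $\Lambda$ and second moments $\Sigma$. Since $\theta_{\pm\varphi}$ share $\Lambda$ and $\Sigma$, we have $\sigma_0=\sigma_1=0$. By \eqref{eq:cubic}, $\dot\sigma_\epsilon$ and $\sigma_\epsilon$ are $O(\varphi^3)$. Hence, for small $c_0$,
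\[
\tfrac12\tilde\nu_\epsilon\le\nu_\epsilon\le2\tilde\nu_\epsilon,\qquad|a_\epsilon(n)|=|\dot\nu_\epsilon(n)|/\nu_\epsilon(n)\le C\varphi^3|n| .
\]
The path $\nu_\epsilon$ joins $\bar\nu_{-\varphi}$ to $\bar\nu_\varphi$ and is smooth in total variation. It satisfies \eqref{eq:basic} with $\beta_v=\mathbf 1_{\{\mathbf e_v\}}/\nu_\epsilon(\mathbf e_v)$, for constants independent of $\varphi$ and $\epsilon$.

\paragraph{Step 3: the splittings.}
Write $\nu=\nu_\epsilon$, and let $|a(n)|\le\eta|n|$. If $n$ is the parent of $n+\mathbf e_v$, let $p_v(n)\,\nu^+(n)$ be the sum of $a(n')\nu(n')$ over the subtree rooted at $n+\mathbf e_v$. Otherwise let $p_v(n)=0$. A point has at most $j+1$ descendants $j$ levels below it, so the geometric decay in Step 2 gives $|p_v(n)|\le C\eta(1+|n|)$. Telescoping along the tree gives
\begin{equation}\label{eq:tele}
\sum_{n\ne0}a(n)\nu(n)(z^n-1)=\sum_v(z_v-1)\sum_np_v(n)\,\nu^+(n)\,z^n .
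\end{equation}
The identity also holds for the commuting operators $z_v=P_{t,\mathbf e_v}$, for which $z_v-1=D_t^{\beta_v}$. So $a$ is $C\eta$-splittable, with $\pi_v(n,\cdot)$ a mass $p_v(n)$ at $0$.

Apply this to $a_\epsilon$. The first two moments of $\nu_\epsilon$ are constant, so the left side of \eqref{eq:tele} has zero gradient and zero Hessian at $z=(1,1)$. The gradient gives $\nu^+(p_v)=0$, which is (a). We may therefore replace $z^n$ by $z^n-1$ on the right side, and apply \eqref{eq:tele} to each $p_v$. The right side becomes
\[
\sum_{u,v}(z_u-1)(z_v-1)\sum_np_{uv}(n)\,\nu^+(n)\,z^n .
\]
Its Hessian at $(1,1)$ gives $\nu^+(p_{uv})+\nu^+(p_{vu})=0$, which is (b).

Proposition \ref{prop:criterion} thus applies with $\eta=C\varphi^3=Cc_0^3r$. For small $c_0$ and large $T$, and by stationarity, the two flat processes can be coupled to be $(\delta/2)$-matched on $[-T,T]$ with probability at least $3/4$.

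\paragraph{Step 4: restoring the lags.}
Let every $f_{uv}$ be uniform on $(0,\delta/T)$. Since $\delta\le\log T$, we have $f\in\calF_\tau$ for large $T$. Given each flat process, draw the full clusters from their conditional law. A cluster with at most $T/2$ events has $R\le\delta/2$. By Lemma \ref{lem:exp}, with probability tending to one, every cluster of either process whose time span meets $[-2T,2T]$ has at most $T/2$ events.

On this event, each event in $[0,T]$ has its flat position in $[-T,T]$. Restoring the lags moves both members of a matched pair forward by amounts in $[0,\delta/2]$. So, for large $T$, the Hawkes processes $(\theta_{\pm\varphi},f)$ are $\delta$-matched on $[0,T]$ with probability at least $1/2$. \qed

\end{document}
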